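# SHARP CONSTANT STEP SIZES IN A VISCOSITY ALGORITHM FOR EQUILIBRIUM PROBLEM SYSTEMS: HARMONIC AND ARITHMETIC MEAN RULES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity algorithm of Cheraghi, Azhini and Sahebi averages $k$ forward-backward steps and then applies an integral mean of a nonexpansive semigroup. Each normalized step size $\rho_i$ is required to be less than $2$. We determine how far this requirement can be relaxed for constant steps, assuming a common solution and a corrected control condition. Strong convergence holds for all data exactly when every $\rho_i<4$, the harmonic mean of the numbers $4-\rho_i$ is at least $2$, and the $\rho_i$ are not all equal to $2$. If the forward operators are gradients of convex functions, the semigroup is trivial and all $\rho_i$ lie in $[4/3,4]$, the exact condition is that the arithmetic mean of the $\rho_i$ be less than $2$. In this case the bifunctions need not come from minimization problems, and the average of the steps may increase the distance to a solution. Examples in the plane show that neither endpoint of $[4/3,4]$ can be improved and that neither of the other two restrictions can be dropped.

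*2020 Mathematics Subject Classification.* Primary: 47J25, 47H05; Secondary: 47H20, 90C25.

*Key words and phrases.* Generalized equilibrium problem, viscosity method, nonexpansive semigroup, parallel forward-backward method, step size, cyclic monotonicity.

## 1. Introduction

Viscosity methods select a particular fixed point of a nonexpansive mapping by adding a vanishing contractive term to the iteration. They go back to Moudafi [12], and were extended to strongly positive operators in [11] and to semigroups and equilibrium problems in [5, 13].

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $F:C\times C\to\mathbb R$ and a mapping $\psi:H\to H$, the generalized equilibrium problem [17] has the solution set

$$\mathrm{GEP}(F,\psi)=\{x\in C:\ F(x,y)+\langle\psi x,y-x\rangle\ge0\ \ \forall y\in C\}.$$

All bifunctions below satisfy the usual conditions:

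(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tx'+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A nonexpansive semigroup $S=\{T(s):s\ge0\}$ on $C$ consists of nonexpansive self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. We call it *trivial* if $T(s)=I$ for all $s$.

To find a fixed point of $S$ that solves $k$ such problems, Cheraghi, Azhini and Sahebi [4] proposed the scheme

$$w_n=\frac1k\sum_{i=1}^kT^{F_i}_{r_{n,i}}(x_n-r_{n,i}\psi_ix_n),$$

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)\frac1{s_n}\int_0^{s_n}T(s)w_n\,ds.$$

Here $T_r^F$ is the resolvent of $F$, and $\psi_i$ is $\bar\alpha_i$-inverse strongly monotone. Their convergence theorem requires $r_{n,i}<2\bar\alpha_i$ for each $i$, but three of their four numerical examples use longer steps. Since the algorithm sees only the average $w_n$, it is natural to ask how far short steps in some problems can compensate for long steps in others.

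We study this question for constant steps $r_i$. Put $\rho_i=r_i/\bar\alpha_i$ and $\bar\rho=\frac1k\sum_i\rho_i$. Under the standing hypotheses of Section 3, which include a common solution and $\epsilon_n=o(\alpha_n)$, we prove the following.

1. The algorithm converges to the intended solution for all data if and only if

$$\max_i\rho_i<4,\qquad \frac1k\sum_{i=1}^k\frac1{4-\rho_i}\le\frac12,\tag{H}$$

and the $\rho_i$ are not all equal to $2$ (Theorem 4.1).

2. Suppose that the $\psi_i$ are gradients of convex functions, $S$ is trivial, and all $\rho_i\in[4/3,4]$. Then the algorithm converges for all such data if and only if $\bar\rho<2$ (Theorem 4.2).

3. The interval $[4/3,4]$ is the largest interval around $2$ on which the second rule holds for every $k$ (Theorem 4.3).

For example, the step vectors $(\frac43,\frac52)$ and $(4,\frac43,\frac43,\frac43,\frac43)$ satisfy the second rule and violate the first.

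The closest earlier work is the calculus of averaged and conically averaged operators [1, 7]. It allows a single forward-backward step with $\rho<4$ after under-relaxation (see also [8]), and it already shows that the average of the $k$ steps is nonexpansive under (H). What Theorem 4.1 adds is the converse and the treatment of the boundary. Our rotation example follows the geometric approach to tight averagedness constants in [9].

The main contribution is the second rule, which to our knowledge is new. It does not follow from that calculus, because outside (H) the average need not be quasi-nonexpansive, even for convex quadratic problems. Its proof rests on an inequality involving three consecutive iterates. The idea of exploiting cyclic monotonicity along a trajectory comes from the multiplier theory of Zames and Falb [19], brought into optimization in [10]. Long steps distributed over time, rather than over problems, are studied in [3]. Sharp parameter ranges for other splitting methods appear in [14, 15].

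## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence.

**Definition 2.1.** A mapping $\psi:H\to H$ is *$\bar\alpha$-inverse strongly monotone*, where $\bar\alpha>0$, if $\langle\psi x-\psi y,x-y\rangle\ge\bar\alpha\|\psi x-\psi y\|^2$ for all $x,y$. It is *firmly nonexpansive* if this holds with $\bar\alpha=1$.

**Lemma 2.2** ([6]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one point $u=T_r^Fx\in C$ with*

$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad\forall y\in C.$$

*The mapping $T_r^F$ is firmly nonexpansive.*

Thus $\mathrm{GEP}(F,\psi)=\mathrm{Fix}(T_r^F(I-r\psi))$ for every $r>0$. If $\psi$ is inverse strongly monotone, this mapping is nonexpansive for small $r$, so the solution set is closed and convex.

**Lemma 2.3** ([16]). *Let $S$ be a nonexpansive semigroup on a bounded closed convex set $C_0\subset H$. For each $h\ge0$, the means $y=\frac1t\int_0^tT(s)x\,ds$ satisfy $\|T(h)y-y\|\to0$ as $t\to\infty$, uniformly for $x\in C_0$.*

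**Lemma 2.4** ([2]).

(i) *Let $M:H\to H$ be monotone and continuous, or let $M=I-T$ with $T:C\to C$ nonexpansive. If $y_n\rightharpoonup p$ in the domain of $M$ and $My_n\to0$, then $Mp=0$.*

(ii) *If $\varphi:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, then*

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.$$

**Lemma 2.5** ([18]). *Let $L_n\ge0$ and $L_{n+1}\le(1-\lambda_n)L_n+\lambda_n\delta_n+e_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup\delta_n\le0$, and $e_n\ge0$ is summable. Then $L_n\to0$.*

**Lemma 2.6.** *Let $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\Gamma\subset H$ and $v,z\in H$ satisfy $\langle v,p-z\rangle\ge0$ for all $p\in\Gamma$. Suppose that $\{y_n\}$ is bounded, $L_n,D_n\ge0$, $c>0$, and for large $n$*

$$L_{n+1}\le(1-c\alpha_n)L_n-D_n-2\alpha_n\langle v,y_n-z\rangle+o(\alpha_n).$$

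*Suppose also that $p\in\Gamma$ whenever $y_n\rightharpoonup p$ and $D_n\to0$ along a common subsequence. Then $L_n\to0$.*

**Proof.** By Lemma 2.5, it suffices to show that $\delta_n=-2\langle v,y_n-z\rangle-D_n/\alpha_n$ has nonpositive upper limit. Otherwise $\delta_n\ge\delta>0$ and $y_n\rightharpoonup p$ along some subsequence. Along it $D_n=O(\alpha_n)$, so $p\in\Gamma$. Then $\delta\le-2\langle v,p-z\rangle\le0$, a contradiction. □

## 3. Viscosity iterative algorithm

The following hypotheses are in force.

- The bifunctions $F_1,\dots,F_k$ satisfy (A1)–(A4), and $\psi_i:H\to H$ is $\bar\alpha_i$-inverse strongly monotone.
- $S$ is a nonexpansive semigroup on $C$, and $\Gamma=\mathrm{Fix}(S)\cap\bigcap_i\mathrm{GEP}(F_i,\psi_i)\ne\emptyset$.
- $f:H\to H$ is an $\alpha$-contraction, $A$ is self-adjoint with $\bar\delta I\le A\le I$, $\gamma>0$, and $\mu:=\bar\delta-\gamma\alpha>0$.
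- $B=\bar\beta I$ with $\bar\beta>0$.

The last hypothesis is equivalent to that of [4], where $B$ is self-adjoint with $B\ge\bar\beta I$ and $\|B\|=\bar\beta$. We define $f$ and $\psi_i$ on all of $H$ because the iterates may leave $C$.

The mapping $G=A-\gamma f$ is Lipschitz and $\mu$-strongly monotone. Hence there is a unique $z\in\Gamma$ with

$$\langle Gz,p-z\rangle\ge0\qquad\forall p\in\Gamma.$$

For $r_i>0$ and $\rho_i=r_i/\bar\alpha_i$, define the Lipschitz mappings

$$R_i=T_{r_i}^{F_i}(I-r_i\psi_i),\qquad W=\frac1k\sum_{i=1}^kR_i,\qquad M=I-W.$$

**Algorithm 3.1.** *Given $x_0\in H$, let*

$$\begin{cases}t_n=\dfrac1{s_n}\displaystyle\int_0^{s_n}T(s)Wx_n\,ds,\\[2mm] x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)t_n,\end{cases}\tag{3.1}$$

*where $\alpha_n\in(0,1)$, $\beta_n,\epsilon_n\in[0,1)$ and $s_n>0$ satisfy*

(C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_n\to0$ *and* $\epsilon_n/\alpha_n\to0$;

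(C2) $s_n\to\infty$.

The condition $\epsilon_n/\alpha_n\to0$ replaces the condition $\epsilon_n\le\alpha_n$ of [4], which is not sufficient. Indeed, take $H=C=\mathbb R$, $W=T(s)=A=I$, $\gamma f\equiv1$, $\beta_n=0$ and $\epsilon_n=\alpha_n$. Then $x_{n+1}=\alpha_n+(1-2\alpha_n)x_n$, so $x_n\to1/2$, whereas $z=1$.

**Definition 3.2.** A vector $\boldsymbol\rho\in(0,\infty)^k$ is *admissible* if $x_n\to z$ for all data as above with $r_i/\bar\alpha_i=\rho_i$, all control sequences satisfying (C1)–(C2), and all $x_0$. It is *gradient admissible* if this holds whenever, in addition, each $\psi_i$ is the gradient of a convex function and $S$ is trivial.

We first consider one problem and omit its index. Put

$$m=\rho-1,\qquad P=\frac4\rho-1,\qquad Q=3-\frac4\rho,\qquad\text{so that }P+Q=2.$$

For any triple $(\xi,g,h)\in H^3$, define

$$d=g+h,\qquad X=\tfrac\rho2\xi-g,\qquad Y=\tfrac\rho2\xi-h,$$

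$$\Phi=2\langle h,\xi\rangle-\tfrac4\rho\|h\|^2,\qquad \Psi=\langle g-h,\xi-d\rangle,$$

$$U=\|g\|^2+P\|h\|^2,\qquad V=\|X\|^2+Q\|Y\|^2.$$

The *triple of a pair* $(x,y)$ is the one determined by

$$\xi=x-y,\qquad h=\tfrac r2(\psi x-\psi y),\qquad d=(x-Rx)-(y-Ry).$$

**Lemma 3.3.** *Every triple satisfies*

$$\langle d,\xi\rangle=\Phi+\Psi+U,\qquad U=\Big(1-\frac\rho4\Big)\|d\|^2+\frac4\rho\Big\|h-\frac\rho4d\Big\|^2,\tag{3.2}$$

$$m\big(\rho\|\xi\|^2-\langle d,\xi\rangle-\Phi\big)=\Psi+V.\tag{3.3}$$

*The triple of a pair satisfies $\Phi\ge0$ and $\Psi\ge0$. If all $\rho_i\le4$, then each $I-R_i$ is monotone, and $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(R_i)$ whenever this intersection is nonempty.*

**Proof.** We have $\Psi=\langle g-h,\xi\rangle-\|g\|^2+\|h\|^2$, and (3.2) follows by expansion. Since $1+Q=4m/\rho$ and $1+\rho Q=3m$,

$$\Psi+V=m\Big(\rho\|\xi\|^2-\langle g+3h,\xi\rangle+\frac4\rho\|h\|^2\Big),$$

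which is (3.3).

For the triple of a pair, $\Phi\ge0$ is the inverse strong monotonicity of $\psi$. The inputs of $T_r^F$ differ by $\xi-2h$ and its outputs by $\xi-d$, so $\Psi\ge0$ is its firm nonexpansiveness. If $\rho\le4$, then $U\ge0$, and (3.2) gives monotonicity.

Finally, let $Wx=x$ and let $R_ip=p$ for all $i$. For the triples of $(x,p)$, the nonnegative numbers $\langle d_i,\xi\rangle$ have mean zero, so they all vanish. By (3.2), $g_i=0$ and $\Phi_i=0$. Thus $h_i=d_i$ is orthogonal to $\xi$, and $\Phi_i=0$ gives $d_i=0$. □

**Lemma 3.4.** *Suppose that (H) holds and that some $\rho_j\ne2$. Then*

$$\Delta(x):=\|x-z\|^2-\|Wx-z\|^2\ge0\qquad\forall x\in H.$$

*If $\{y_n\}$ is bounded and $\Delta(y_n)\to0$, then $y_n-R_iy_n\to0$ for every $i$.*

**Proof.** Put $\kappa_i=1-\rho_i/4>0$, and let $\kappa$ be the harmonic mean of the $\kappa_i$. By (H), $\kappa\ge1/2$. We have $\Delta(x)=2\langle Mx,x-z\rangle-\|Mx\|^2$. Applying (3.2) to the triples of $(x,z)$ gives

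$$\Delta(x)=(2\kappa-1)\|Mx\|^2+\frac2k\sum_i\Big(\Phi_i+\Psi_i+\frac4{\rho_i}\Big\|h_i-\frac{\rho_i}4d_i\Big\|^2+\kappa_i\Big\|d_i-\frac\kappa{\kappa_i}Mx\Big\|^2\Big).$$

All terms are nonnegative, so along $\{y_n\}$ each of them tends to zero.

By (3.2), $\langle d_j,\xi\rangle-\kappa_j\|d_j\|^2\to0$. From $\Phi_j\to0$ and $h_j-\rho_jd_j/4\to0$ we also get $\langle d_j,\xi\rangle-\frac12\|d_j\|^2\to0$. As $\kappa_j\ne1/2$, it follows that $d_j\to0$. The last terms of the sum now give $My_n\to0$, and then $d_i\to0$ for every $i$. □

The next lemma is the key to the arithmetic rule. The right side of (3.4) is linear in $I-R$ and in $\rho$, so it can be averaged over the $k$ problems without loss.

**Lemma 3.5.** *Let $4/3\le\rho\le4$, and let $\psi$ be the gradient of a convex function. Put $\sigma=PQ/(3+PQ)$. In terms of the triple of $(x,y)$, define*

$$E(x,y)=\frac2\rho\big(\|g\|^2-\sigma\|g-h\|^2\big)-\frac12\langle3g+h,\xi\rangle.$$

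*Then $E(x,y)\ge-\frac58\rho\|x-y\|^2$. Moreover, for any $x_0,x_1,x_2\in H$, with $a=x_1-x_0$ and $b=x_2-x_1$,*

$$E(x_2,x_1)-E(x_1,x_0)\le\big\langle(I-R)x_1-(I-R)x_0,\ a+2b\big\rangle+\frac\rho4\|b-a\|^2.\tag{3.4}$$

**Proof.** The hypothesis on $\rho$ gives $P,Q\ge0$ and $m\ge1/3$. Also

$$3+PQ=(1+P)(1+Q)=\frac{16m}{\rho^2}.\tag{3.5}$$

*Step 1: the lower bound.* We have $g-h=Y-X$ and $\frac Q{1+Q}\|Y-X\|^2\le V$. Since $\rho(1+P)=4$ and $Pm=1-(\rho-2)^2/\rho\le1$,

$$\frac{2\sigma}\rho\|g-h\|^2\le\frac P2V\le\frac V{2m}.$$

By (3.3), $\langle d,\xi\rangle\le\rho\|\xi\|^2-V/m$. Therefore

$$E=\Big(\frac2\rho\|g\|^2-\langle g,\xi\rangle\Big)-\frac12\langle d,\xi\rangle-\frac{2\sigma}\rho\|g-h\|^2\ge-\frac\rho8\|\xi\|^2-\frac\rho2\|\xi\|^2.$$

*Step 2: two inequalities for three points.* Let $\omega_a$ and $\omega_b$ be the triples of $(x_1,x_0)$ and $(x_2,x_1)$, and put $\omega_\pm=(\omega_b\pm\omega_a)/2$. A subscript $a$, $b$, $+$ or $-$ means that a quantity is evaluated at the corresponding triple.

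The triple of $(x_2,x_0)$ is $2\omega_+$, so $\Psi_+\ge0$. Also $\Psi_++\Psi_-=(\Psi_a+\Psi_b)/2\ge0$. Since $3\ge1/m$,

$$3\Psi_++\Psi_-/m\ge0.\tag{3.6}$$

The mapping $r\psi$ is the $\rho$-Lipschitz gradient of a convex function. Add the inequalities of Lemma 2.4(ii) for $(x,y)=(x_2,x_1)$, $(x_1,x_0)$ and $(x_0,x_2)$. The function values cancel, and we obtain

$$2\big(\langle h_a,a\rangle+\langle h_b,b\rangle+\langle h_a,b\rangle\big)\ge\frac2\rho\big(\|h_a\|^2+\|h_b\|^2+\|h_a+h_b\|^2\big).$$

In terms of $\omega_\pm$, this reads

$$3\Phi_++\Phi_-\ge2\langle h_-,\xi_+\rangle-2\langle h_+,\xi_-\rangle.\tag{3.7}$$

*Step 3: reduction to a quadratic inequality.* Let $\Theta$ be the right side of (3.4). Since $d_a=d_+-d_-$, $a+2b=3\xi_++\xi_-$ and $b-a=2\xi_-$,

$$\Theta=3\langle d_+,\xi_+\rangle+\big(\rho\|\xi_-\|^2-\langle d_-,\xi_-\rangle\big)+\langle d_+,\xi_-\rangle-3\langle d_-,\xi_+\rangle.$$

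Apply (3.2) to $\omega_+$ and (3.3) to $\omega_-$, and then use (3.6) and (3.7). This gives

$$\Theta\ge3U_++\frac{V_-}m+\langle g_+-h_+,\xi_-\rangle-\langle3g_-+h_-,\xi_+\rangle.$$

By polarization, the left side of (3.4) equals

$$\frac8\rho\big(\langle g_+,g_-\rangle-\sigma\langle g_+-h_+,g_--h_-\rangle\big)-\langle3g_++h_+,\xi_-\rangle-\langle3g_-+h_-,\xi_+\rangle.$$

Hence $\Theta$ exceeds the left side by at least $3U_++V_-/m+8Z/\rho$, where

$$\begin{aligned}Z&=\langle g_+,X_-\rangle+\sigma\langle g_+-h_+,Y_--X_-\rangle\\&=\frac{3\langle g_+,X_-\rangle+PQ\big(\langle g_+,Y_-\rangle+\langle h_+,X_-\rangle-\langle h_+,Y_-\rangle\big)}{3+PQ}.\end{aligned}$$

*Step 4: the estimate of $Z$.* The squares of the four numbers

$$\|g_+\|\|X_-\|,\quad\sqrt Q\,\|g_+\|\|Y_-\|,\quad\sqrt P\,\|h_+\|\|X_-\|,\quad\sqrt{PQ}\,\|h_+\|\|Y_-\|$$

sum to $U_+V_-$. The numerator of $Z$ is bounded in absolute value by their combination with coefficients $3$, $P\sqrt Q$, $Q\sqrt P$, $\sqrt{PQ}$. The squares of these coefficients sum to

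$$9+PQ(P+Q+1)=3(3+PQ).$$

The Cauchy–Schwarz inequality and (3.5) give $Z^2\le\frac{3\rho^2}{16m}U_+V_-$. Thus

$$\frac8\rho|Z|\le2\sqrt{3U_+V_-/m}\le3U_++\frac{V_-}m,$$

which proves (3.4). □

We now build a Lyapunov function. The next lemma does not use the hypothesis $\Gamma\ne\emptyset$.

**Lemma 3.6.** *Suppose that each $\psi_i$ is the gradient of a convex function, all $\rho_i\in[4/3,4]$, $\bar\rho<2$, and $p\in\mathrm{Fix}(W)$. There are constants $b_*,K>0$ with the following property. Let*

$$x_{n+1}=Wx_n+\eta_n,\qquad\eta_n=b_nMx_n+\zeta_n,\qquad0\le b_n\le b_*,$$

*and put $a_n=x_n-x_{n-1}$ and $D_n=\|a_n\|^2+\|\eta_{n-1}\|^2$. Then there are numbers $L_n$ such that*

$$\|x_n-p\|^2\le L_n\le K\big(\|x_n-p\|^2+D_n\big),\tag{3.8}$$

$$L_{n+1}\le L_n-\tfrac14D_n+2\langle\zeta_n,x_n-p\rangle+K\|\zeta_n\|^2,\tag{3.9}$$

*and $L_n-\|x_n-p\|^2$ does not depend on $p\in\mathrm{Fix}(W)$.*

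**Proof.** *Step 1: second differences.* Put

$$N_n=\frac32\|a_n\|^2+\frac1k\sum_iE_i(x_n,x_{n-1}).$$

By Lemma 3.5 and the Lipschitz continuity of $R_i$ and $\psi_i$, there is a constant $K_0$ with

$$\tfrac14\|a_n\|^2\le N_n\le K_0\|a_n\|^2.\tag{3.10}$$

Average (3.4) over $i$ at the points $x_{n-1},x_n,x_{n+1}$. We have $Mx_n=\eta_n-a_{n+1}$ and

$$\langle a-b,a+2b\rangle=\tfrac32\big(\|a\|^2-\|b\|^2\big)-\tfrac12\|b-a\|^2.$$

It follows that

$$N_{n+1}\le N_n-\frac{2-\bar\rho}4\|a_{n+1}-a_n\|^2+\langle\eta_n-\eta_{n-1},a_n+2a_{n+1}\rangle.\tag{3.11}$$

*Step 2: the distance to $p$.* Let $\varphi$ be the convex function with

$$\nabla\varphi(x)=\frac1{2k}\sum_ir_i(\psi_ix-\psi_ip),\qquad\varphi(p)=0.$$

Its gradient is $1$-Lipschitz and vanishes at $p$, so $0\le\varphi(x)\le\frac12\|x-p\|^2$. For the triples of $(x,p)$, (3.2) gives $\langle d_i,\xi\rangle\ge\|g_i\|^2$. By convexity of the squared norm,

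$$\langle Mx,x-p\rangle\ge\|Mx-\nabla\varphi(x)\|^2.\tag{3.12}$$

In particular, $\nabla\varphi$ vanishes on $\mathrm{Fix}(W)$, and hence so does $\varphi$. Thus $\varphi$ does not depend on $p$.

Put $J_n=\|x_n-p\|^2+4\varphi(x_{n-1})$ and $v_n=Mx_n-\nabla\varphi(x_n)$. By (3.12) and the convexity of $\varphi$,

$$\|x_{n+1}-p\|^2-\|x_n-p\|^2\le\|a_{n+1}\|^2-2(1-b_n)\|v_n\|^2+2\langle\zeta_n,x_n-p\rangle,$$

$$4\varphi(x_n)-4\varphi(x_{n-1})\le4\langle\eta_n-a_{n+1}-v_n,a_n\rangle.$$

We take $b_*\le1/17$, so that

$$-2(1-b_n)\|v_n\|^2-4\langle v_n,a_n\rangle\le\frac2{1-b_n}\|a_n\|^2\le\frac{17}8\|a_n\|^2.$$

Adding these estimates, we get

$$\begin{aligned}J_{n+1}-J_n\le{}&2\|a_{n+1}-a_n\|^2-\|a_{n+1}\|^2+\tfrac18\|a_n\|^2\\&+4\langle\eta_n,a_n\rangle+2\langle\zeta_n,x_n-p\rangle.\end{aligned}\tag{3.13}$$

*Step 3: combination.* Let $L_n'=J_n+\frac8{2-\bar\rho}N_n+\frac12\|a_n\|^2$. In this combination the second differences in (3.11) and (3.13) cancel. By Young's inequality, there is $K_1\ge1$, depending only on $\bar\rho$, such that

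$$L_{n+1}'-L_n'\le-\tfrac14\big(\|a_n\|^2+\|a_{n+1}\|^2\big)+K_1\big(\|\eta_{n-1}\|^2+\|\eta_n\|^2\big)+2\langle\zeta_n,x_n-p\rangle.$$

Set $L_n=L_n'+2K_1\|\eta_{n-1}\|^2$. Then

$$L_{n+1}-L_n\le-\tfrac14D_n-\tfrac14\|a_{n+1}\|^2+3K_1\|\eta_n\|^2+2\langle\zeta_n,x_n-p\rangle.$$

Since $(1-b_n)\eta_n=\zeta_n-b_na_{n+1}$, we have $\|\eta_n\|^2\le4\|\zeta_n\|^2+4b_n^2\|a_{n+1}\|^2$. Decreasing $b_*$ until $48K_1b_*^2\le1$ gives (3.9). The bounds on $\varphi$ and (3.10) give (3.8). □

## 4. Main results

The necessity statements in this section are proved by the examples of Section 5.

**Theorem 4.1.** *A vector $\boldsymbol\rho\in(0,\infty)^k$ is admissible if and only if it satisfies (H) and $\boldsymbol\rho\ne(2,\dots,2)$.*

**Proof.** Necessity follows from Examples 5.1 and 5.2. For sufficiency, put $b_n=\bar\beta\beta_n$ and write

$$x_{n+1}-z=q_n-\alpha_nGz-\epsilon_nz,$$

where

$$q_n=\alpha_n\gamma\big(f(x_n)-f(z)\big)+b_n(x_n-z)+\big((1-\epsilon_n-b_n)I-\alpha_nA\big)(t_n-z).$$

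For large $n$, the operator in the last term is positive and has norm at most $1-b_n-\alpha_n\bar\delta$. Since $\|t_n-z\|\le\|Wx_n-z\|$,

$$\|q_n\|\le(\alpha_n\gamma\alpha+b_n)\|x_n-z\|+(1-b_n-\alpha_n\bar\delta)\|Wx_n-z\|.\tag{4.1}$$

The two coefficients sum to $1-\mu\alpha_n$. Lemma 3.4 therefore gives $\|x_{n+1}-z\|\le(1-\mu\alpha_n)\|x_n-z\|+O(\alpha_n)$, so $\{x_n\}$ is bounded.

Put $L_n=\|x_n-z\|^2-\frac12\Delta(x_n)\ge\frac12\|x_n-z\|^2$. The second coefficient in (4.1) is eventually at least $1/2$, so the Cauchy–Schwarz inequality gives $\|q_n\|^2\le(1-\mu\alpha_n)L_n$. Using $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, we obtain

$$L_{n+1}\le(1-\mu\alpha_n)L_n-\tfrac12\Delta(x_{n+1})-2\alpha_n\langle Gz,x_{n+1}-z\rangle+o(\alpha_n).$$

Suppose that $x_{n+1}\rightharpoonup p$ and $\Delta(x_{n+1})\to0$ along a subsequence. Lemmas 3.3, 3.4 and 2.4(i) give $R_ip=p$ for every $i$.

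By (C1), $x_{n+1}-t_n\to0$. Apply Lemma 2.3 to the intersection of $C$ with a large closed ball about $z$, which is invariant under $S$. It gives $t_n-T(h)t_n\to0$ for each $h$, so $p\in\mathrm{Fix}(S)$ by Lemma 2.4(i). Thus $p\in\Gamma$, and Lemma 2.6 yields $x_n\to z$. □

**Theorem 4.2.** *A vector $\boldsymbol\rho\in[4/3,4]^k$ is gradient admissible if and only if $\bar\rho<2$.*

**Proof.** Necessity follows from Example 5.1. Let $\bar\rho<2$. Since $S$ is trivial, $t_n=Wx_n$, and $\Gamma=\mathrm{Fix}(W)$ by Lemma 3.3. From some index on, Lemma 3.6 applies with $p=z$, $b_n=\bar\beta\beta_n$ and

$$\zeta_n=-\alpha_nGx_n+\alpha_nAMx_n-\epsilon_nWx_n.$$

As $Mx_n=\eta_{n-1}+Wx_{n-1}-Wx_n$, there is a constant $K_2$ with

$$\|Mx_n\|^2\le K_2D_n,\qquad\|\zeta_n\|\le K_2\alpha_n\big(1+\|x_n-z\|\big).\tag{4.2}$$

The strong monotonicity of $G$ and Young's inequality now give a constant $K_3$ such that

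$$\begin{aligned}2\langle\zeta_n,x_n-z\rangle+K\|\zeta_n\|^2\le{}&-2\mu\alpha_n\|x_n-z\|^2-2\alpha_n\langle Gz,x_n-z\rangle\\&+\tfrac1{12}D_n+K_3(\alpha_n^2+\epsilon_n)\big(1+\|x_n-z\|^2\big).\end{aligned}$$

For large $n$ we have $K_3(\alpha_n^2+\epsilon_n)\le\mu\alpha_n\le1/12$. With $c=\mu/K$, (3.8) and (3.9) then imply

$$L_{n+1}\le(1-c\alpha_n)L_n-\tfrac1{12}D_n-2\alpha_n\langle Gz,x_n-z\rangle+K_3(\alpha_n^2+\epsilon_n).\tag{4.3}$$

Since $2|\langle Gz,x_n-z\rangle|\le\frac c2L_n+\frac2c\|Gz\|^2$, we get $L_{n+1}\le(1-c\alpha_n/2)L_n+O(\alpha_n)$. Hence $\{x_n\}$ is bounded.

If $x_n\rightharpoonup p$ and $D_n\to0$ along a subsequence, then (4.2) and Lemma 2.4(i) give $Mp=0$, that is, $p\in\Gamma$. Lemma 2.6 applied to (4.3) yields $x_n\to z$. □

**Theorem 4.3.** *Let $\mathcal I\subset(0,\infty)$ be an interval with $2$ in its interior. The following are equivalent:*

(a) *for every $k$, each $\boldsymbol\rho\in\mathcal I^k$ with $\bar\rho<2$ is gradient admissible;*

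(b) $\mathcal I\subset[4/3,4]$.

**Proof.** Theorem 4.2 shows that (b) implies (a).

Suppose that $\mathcal I$ contains a number greater than $4$. Use it twice, and add enough copies of an element of $\mathcal I$ below $2$ to make $\bar\rho<2$. By Example 5.4(i), the resulting vector is not gradient admissible.

Suppose that $\mathcal I$ contains $\rho'<4/3$. Choose $\rho''\in\mathcal I$ with $\rho''>2$, and define $\lambda_0\in(0,1)$ by $\lambda_0\rho'+(1-\lambda_0)\rho''=2$. Take $2l$ steps equal to $\rho'$ and $k-2l$ steps equal to $\rho''$, with $2l/k$ slightly greater than $\lambda_0$. Then $\bar\rho<2$, while (5.3) holds. By Example 5.4(ii), this vector is not gradient admissible. □

The arithmetic rule also applies to the plain parallel forward-backward method, where a common solution is not needed.

**Corollary 4.4.** *Suppose that each $\psi_i$ is the gradient of a convex function, all $\rho_i\in[4/3,4]$, and $\bar\rho<2$. Instead of $\Gamma\ne\emptyset$, assume only that $\mathrm{Fix}(W)\ne\emptyset$. Then every sequence $x_{n+1}=Wx_n$ converges weakly to a fixed point of $W$, and $\|x_{n+1}-x_n\|=o(n^{-1/2})$.*

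**Proof.** Apply Lemma 3.6 with $b_n=0$ and $\zeta_n=0$. The sequence is bounded, and $\sum\|a_n\|^2<\infty$. By (3.10) and (3.11), $N_n$ is summable and nonincreasing. Hence $N_n=o(1/n)$, which gives the rate.

By Lemma 2.4(i), all weak cluster points lie in $\mathrm{Fix}(W)$. Let $p,p'$ be two of them. The corresponding sequences $L_n$ converge, and their difference is $\|x_n-p\|^2-\|x_n-p'\|^2$. Thus $\langle x_n,p-p'\rangle$ converges, which forces $p=p'$. □

**Remark 4.5.** For constant steps, Theorem 4.1 contains [4, Theorem 4.1] with the corrected condition on $\epsilon_n$. It also shows that the supremum of a single step over all admissible vectors is $4k/(k+1)$.

Decreasing $\bar\alpha_i$ preserves inverse strong monotonicity. Hence, by Theorem 4.2, a vector is gradient admissible whenever $\max_i\rho_i\le4$ and $\frac1k\sum_i\max\{\rho_i,4/3\}<2$. We do not determine all gradient admissible vectors outside $[4/3,4]^k$.

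## 5. Examples

In this section the problems are indexed by $j$. We take $r_j=1$, $\bar\alpha_j=1/\rho_j$, $A=B=I$, $\gamma=1$, $\beta_n=\epsilon_n=0$, and $s_n=n+n_0$ with $n_0\ge2$. Unless stated otherwise, $C=H$, $S$ is trivial, $f=0$, $\alpha_n=1/(n+n_0)$ and $x_0=1$. In every example $0\in\Gamma$.

**Example 5.1.** *If $\bar\rho\ge2$, then $\boldsymbol\rho$ is not gradient admissible, even for $H=\mathbb R$.*

**Proof.** Take $F_j=0$ and $\psi_jx=2\rho_jx/\bar\rho$. Then $W=-I$ and $\Gamma=\{0\}$. Let $f\equiv1$, $\alpha_{2l}=(l+2)^{-2}$ and $\alpha_{2l+1}=(l+2)^{-1}$. The algorithm reads $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$. Hence $|x_n|\le1$ and

$$|x_{2l+2}-1|\le(1-\alpha_{2l+1})|x_{2l}-1|+2\alpha_{2l}.$$

By Lemma 2.5, $x_{2l}\to1\notin\Gamma$. □

The remaining examples are in $H=\mathbb R^2=\mathbb C$. For $\rho>0$ and $\theta\in\mathbb R$, put

$$y_\rho(\theta)=1-\frac\rho2+\frac\rho2e^{\mathrm i\theta},\qquad u_\rho(\theta)=\Big(\frac\rho2+\Big(1-\frac\rho2\Big)\cos\theta\Big)e^{\mathrm i\theta}.$$

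The point $u_\rho(\theta)$ is the orthogonal projection of $y_\rho(\theta)$ onto the line $\mathbb Re^{\mathrm i\theta}$. As $\theta\to0$,

$$\operatorname{Re}u_\rho(\theta)=1-\Big(1-\frac\rho4\Big)\theta^2+O(\theta^4),\qquad\operatorname{Im}u_\rho(\theta)=\theta+O(\theta^3).\tag{5.1}$$

We use two kinds of problems. In both, $\psi=\frac\rho2(I-O)$ with $O$ an isometry, so $\psi$ is $1/\rho$-inverse strongly monotone.

*The rotation problem with angle $\theta$.* If $u_\rho(\theta)\ne0$, there is a real $\nu$ with $y_\rho(\theta)=(1+\mathrm i\nu)u_\rho(\theta)$. Put

$$\psi x=\tfrac\rho2(1-e^{\mathrm i\theta})x,\qquad F(x,x')=\langle\mathrm i\nu x,x'-x\rangle.$$

Then $T_1^F=(1+\mathrm i\nu)^{-1}$, so $R$ is multiplication by $u_\rho(\theta)$.

*The quadratic problem with angle $\theta$.* For $N>0$, put

$$\psi x=\tfrac\rho2(x-e^{\mathrm i\theta}\bar x),\qquad F(x,x')=\chi(x')-\chi(x),\qquad\chi(x)=\tfrac N2\operatorname{dist}(x,\mathbb Re^{\mathrm i\theta})^2.$$

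Here $\psi$ is $\rho$ times an orthogonal projection, so it is the gradient of a convex quadratic function. The mapping $R$ is real linear, and

$$R(1)=u_\rho(\theta)+\frac{y_\rho(\theta)-u_\rho(\theta)}{1+N}.\tag{5.2}$$

**Example 5.2.** *If (H) fails, there are $k$ rotation problems for which $|x_n|\to\infty$, with $S$ trivial.*

**Proof.** Put $\kappa_j=1-\rho_j/4$. If some $\kappa_l\le0$, let $\tau_l=1$ and $\tau_j=0$ for $j\ne l$. Otherwise let $\tau_j=1/\kappa_j$ for all $j$; these numbers have mean greater than $2$. In both cases

$$c_0:=\Big(\frac1k\sum_j\tau_j\Big)^2-\frac2k\sum_j\kappa_j\tau_j^2>0.$$

Take the angles $\theta_j=\varepsilon\tau_j$. Then $W$ is multiplication by $\lambda=\frac1k\sum_ju_{\rho_j}(\theta_j)$. By (5.1), $|\lambda|^2=1+c_0\varepsilon^2+O(\varepsilon^4)>1$ for small $\varepsilon>0$. Therefore

$$|x_n|=\frac{n_0-1}{n+n_0-1}|\lambda|^n\to\infty.\qquad\square$$

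Thus Theorem 4.2 fails without the gradient hypothesis. The next example shows that it also fails for general semigroups.

**Example 5.3.** *If (H) fails, there are $k$ quadratic problems and a nonexpansive semigroup on a half-plane for which $|x_n|\to\infty$.*

**Proof.** Take the quadratic problems with the small angles $\theta_j\ge0$ of Example 5.2. By (5.2), $|W(1)|>1$ for large $N$. In particular, $W$ increases the distance from the point $1$ to the common solution $0$.

Restrict the bifunctions to $C=\{x:\operatorname{Im}x\ge0\}$. The resolvents are then given by minimization over $C$. The points (5.2) already lie in $C$, so $W(1)$ does not change. The new mapping $W$ is continuous and positively homogeneous. Hence there are $q>1$ and $\delta>0$ such that $|Wx|\ge q^2|x|$ whenever $|\arg x|\le\delta$.

On $C$, define

$$T(s)\big(te^{\mathrm i\vartheta}\big)=te^{\mathrm i\max\{\vartheta-s,\,0\}},\qquad t\ge0,\quad0\le\vartheta\le\pi.$$

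These mappings form a semigroup with continuous orbits. They preserve moduli and do not increase angles between points, so they are nonexpansive. Since $T(s)w=|w|$ for $s\ge\pi$,

$$\big|\,t_n-|Wx_n|\,\big|\le\frac{2\pi}{s_n}|Wx_n|.$$

We have $x_{n+1}=(1-\alpha_n)t_n$. If $n_0$ is large, induction gives $|\arg x_n|\le\delta$ and $|x_{n+1}|\ge q|x_n|$ for all $n$. □

**Example 5.4.** *In each of the following cases there are planar convex quadratic data for which $|x_n|\to\infty$, with $S$ trivial:*

(i) *two of the steps have a common value $\rho'>4$;*

(ii) *$2l$ of the steps have a common value $\rho'<4/3$, and*

$$\bar\rho+\frac{2l}k\cdot\frac{(4-3\rho')^2}{8(2-\rho')}>2.\tag{5.3}$$

**Proof.** In both cases we construct a real linear $W$ for which $W(1)$ is real and $|W(1)|>1$. Then $1$ is an eigenvector, and $|x_n|\to\infty$ as in Example 5.2.

(i) By (5.1), $\operatorname{Re}u_{\rho'}(\theta)>1$ for some small $\theta$. Assign to the two steps the quadratic problems with angles $\theta$ and $-\theta$. For the other steps take $F_j=0$ and $\psi_j=0$. The imaginary parts in (5.2) cancel, and $W(1)>1$ for large $N$.

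(ii) Since $\rho'<4/3$, we can choose $\theta$ with $\cos\theta=-\rho'/(4-2\rho')$. Then

$$\operatorname{Re}u_{\rho'}(\theta)=-\frac{\rho'^2}{8(2-\rho')}=1-\rho'-\frac{(4-3\rho')^2}{8(2-\rho')}.$$

Assign the quadratic problem with angle $\theta$ to $l$ of these steps, and the one with angle $-\theta$ to the other $l$. For each remaining step use the angle $\pi$, which gives $R_j(1)=1-\rho_j$. Again $W(1)$ is real. As $N\to\infty$, it tends to $1$ minus the left side of (5.3). Hence $W(1)<-1$ for large $N$. □

For instance, the vector $(1,1,3.9)$ has mean less than $2$, but in case (ii) it gives an eigenvalue arbitrarily close to $-1.05$.
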